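# Worst-case responses for local centering and collapsed Gibbs sampling in crossed effects models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In crossed effects models with Gaussian likelihood, the speed of collapsed Gibbs sampling and of local centering depends on the design but not on the responses. We take the logistic likelihood, fix the design, and ask how slow the responses can make these samplers. On every balanced two-factor design with at most one observation per cell, the worst-case relaxation time of the collapsed sampler has exactly the order of the average number of observations per level, however well connected the design is. On a complete square table this is the order of the vanilla Gibbs sampler. The lower bound holds for the autocorrelation time of local centering too, and it survives the collapsing of any fixed subspace of moderately large dimension. For unbalanced designs with any number of factors, we find the worst case of all three samplers up to logarithmic factors. Local centering can be slower than the vanilla sampler by a factor of order $n/\log n$, where $n$ is the sample size. Scalability also fails without an adversary, when the true effects are heavy-tailed.

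## 1 Motivation and objectives

A crossed effects model explains a response through a sum of random effects, one for each of several categorical factors. With $n$ observations and $p$ random effects, a sampler is called *scalable* if an effective draw costs $O(\max\{n,p\})$ operations. The vanilla Gibbs sampler is not scalable: on a complete square table its cost has order $n^{3/2}$ [2]. The collapsed Gibbs sampler [3] repairs this by updating each factor jointly with the intercept. Papaspiliopoulos, Stumpf-Fétizon and Zanella [1] introduced *local centering*, which imitates that update for general likelihoods.

For a Gaussian likelihood and two factors with balanced levels, they show that both schemes have relaxation time of order

$$\min\{\bar n,\,T_{\rm aux}\}. \tag{1}$$

Here $\bar n$ is the average number of observations per level, and $T_{\rm aux}$ is the relaxation time of a random walk on the design. Since $T_{\rm aux}$ is bounded for most designs, both schemes are typically scalable. The authors attribute this to the conditional independence structure of the model, and conjecture that local centering remains scalable for other likelihoods.

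A Gaussian posterior has a second special feature, namely that its precision does not involve the responses. With binary data, an observation whose fitted probability is near zero or one contributes almost no curvature. The responses can therefore remove links from a well-connected design. In this article we determine how much harm they can do. For balanced designs, the answer is that the term $T_{\rm aux}$ disappears from (1).

The article is organized as follows. Section 2.1 defines the samplers. Section 2.2 gives the results for balanced designs, for arbitrary designs and for random data. Section 2.3 reviews related work, and Section 3 discusses scope and limitations. Proofs are in Appendix A.

## 2 Crossed effects models with binary responses

There are $K\ge2$ factors, factor $k$ has $p_k$ levels, and $p=\sum_kp_k$. Observation $j\in\{1,\dots,n\}$ has level $i_k[j]$ on factor $k$, and these levels form the *design*. We assume that $n\ge2$ and that every level is observed. With $s(\eta)=1/(1+e^{-\eta})$, the model is

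$$a^{(0)}\sim\mathcal N(0,\tau_0^{-1}),\qquad a_i^{(k)}\sim\mathcal N(0,\tau_k^{-1}),\qquad y_j\mid a\sim{\rm Bernoulli}(s(\eta_j)),$$

$$\eta_j=a^{(0)}+\sum_{k=1}^Ka^{(k)}_{i_k[j]}=z_j\cdot a .$$

The effects are independent a priori, and $\pi$ denotes the posterior of $a\in\mathbb R^{1+p}$. The precisions $\tau_0,\dots,\tau_K$ are fixed and positive. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on them and on $K$.

### 2.1 Computational strategy

A *Gibbs step along a subspace* $V$ redraws $a$ from $\pi$ conditioned on the affine space $a+V$. Let $e_0$ be the coordinate vector of the intercept, and let $B_0=\mathbb Re_0$. Let $B_k$ be the coordinate subspace of factor $k$, with all-ones vector $\mathbf 1_k$, and put $u_k=\mathbf 1_k-e_0$. We study the three schemes analysed in [1].

- **(GS)** The vanilla Gibbs sampler steps along $B_0,B_1,\dots,B_K$.
- **(cGS)** The collapsed Gibbs sampler steps along $B_0+B_1,\dots,B_0+B_K$.
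- **(Loc)** Local centering steps along $\mathbb Ru_1,B_1,\dots,\mathbb Ru_K,B_K$.

The step along $\mathbb Ru_k$ is the draw of the intercept given the centered effects $a^{(0)}+a_i^{(k)}$. We also consider collapsing more than the intercept. For a subspace $N$ containing $e_0$, the scheme **(cGS$_N$)** steps along $N+B_1,\dots,N+B_K$.

**Definition 1.** The *autocorrelation time* of a scheme is

$$T=\sup_f\Big\{1+2\sum_{t\ge1}{\rm Corr}\big(f(a(0)),f(a(t))\big)\Big\},$$

where the chain is stationary, $t$ counts sweeps, and $f$ ranges over non-constant functions in $L^2(\pi)$. We write $T_{\rm gs}$, $T_{\rm cgs}$ and $T_{\rm loc}$ for the three schemes.

This is the worst case of the quantity monitored in the experiments of [1]. The relaxation time, which is the reciprocal of one minus the $L^2$ rate of convergence, is at most $CT$. For (cGS) with $K=2$, the two agree up to a universal factor (Lemma 1).

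### 2.2 Theoretical analysis

#### 2.2.1 Balanced designs

As in [1], let $\mathcal D(n,d_1,d_2)$ be the set of two-factor designs with at most one observation per cell and exactly $d_k$ observations at each level of factor $k$. For these designs, $\bar n=2n/p$ lies between $\min\{d_1,d_2\}$ and $2\min\{d_1,d_2\}$.

**Theorem 1.** *For every design in $\mathcal D(n,d_1,d_2)$,*

$$c\,\bar n\ \le\ \max_{y\in\{0,1\}^n}T_{\rm cgs}\ \le\ C\,\bar n .$$

*The lower bound also holds for (GS) and (Loc). It holds for (cGS$_N$) whenever $N$ does not depend on $y$ and $\dim N\le c\min\{p_1,p_2\}/\log n$.*

All balanced designs with the same $\bar n$ thus have the same worst case, whether they are disconnected, random or complete. On a complete square table, the Gaussian collapsed sampler with a flat prior on the intercept gives independent draws [3]. With binary responses it can need order $\sqrt n$ sweeps, which restores the cost $n^{3/2}$. The last claim of the theorem shows that no low-dimensional correction computed from the design alone removes the problem.

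The slow data sets place almost all levels in two groups with well-separated effects. Observations within a group have fitted probability near $1/2$, so they prevent either factor from moving on its own. Observations between the groups are saturated, so the distance between the groups is as uncertain as under the prior.

The difficulty is that the prior pulls the groups together. If the observations between the groups resist this pull, they acquire curvature and a factor $\log\bar n$ is lost. We instead transmit the force through a thin chain of levels with intermediate effects. Such a chain carries the same force while being much less stiff.

#### 2.2.2 Arbitrary designs

Let $\Delta_k$ be the largest number of observations at a level of factor $k$. Define

$$S_{\rm gs}=\max_k\Delta_k,\qquad S_{\rm cgs}=\min_k\max_{l\ne k}\Delta_l,\qquad S_{\rm loc}=\min_k\Big\{p_k+\max_{l\ne k}\Delta_l\Big\}.$$

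**Theorem 2.** *Let $K\ge2$, and consider any design, with repeated cells allowed, in which $\Delta_k\le3n/4$ for all $k$. For each scheme $\star\in\{{\rm gs},{\rm cgs},{\rm loc}\}$,*

$$\frac{c\,S_\star}{\log n}-C\log n\ \le\ \max_{y\in\{0,1\}^n}T_\star\ \le\ C\,S_\star .$$

*The upper bounds do not require the condition on $\Delta_k$.*

In the worst case, collapsing replaces the largest of the $\Delta_k$ by the second largest. In a recommender system, one very active user and one very popular product therefore suffice to make slow responses possible.

Local centering has a further term $p_k$. It arises for every data set with few successes.

**Proposition 1.** *For any design and any responses with $n_+=\sum_jy_j$,*

$$T_{\rm loc}\ \ge\ \frac{c\,\min_kp_k}{n_++\log n}.$$

Consider $\mathcal D(n,d,d)$ with $d$ fixed. By Theorem 2, $T_{\rm gs}$ and $T_{\rm cgs}$ are bounded uniformly in the responses. By Proposition 1, $T_{\rm loc}$ diverges whenever $n_+/n\to0$, and it is at least of order $n/\log n$ when $n_+=O(\log n)$. So the Gaussian equivalence of local centering and collapsing [1, Corollary 1] has no analogue for binary data, at least in terms of autocorrelation times.

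#### 2.2.3 Responses generated by heavy-tailed effects

The mechanism behind Theorem 1 also operates in random data when the Gaussian prior is misspecified.

**Theorem 3.** *Take any sequence of designs in $\mathcal D(n,d_1,d_2)$ with $\bar n\to\infty$. Generate the responses from the logistic model, with intercept zero and effects drawn independently from a symmetric law $G$ with finite variance. Let $T=\min\{T_{\rm gs},T_{\rm cgs},T_{\rm loc}\}$.*

1. *If $\int e^{\epsilon|x|}\,G(dx)=\infty$ for every $\epsilon>0$, then $T\to\infty$ in probability.*
2. *If $G$ is Student's $t$ with $\nu>2$ degrees of freedom, then for every $\delta>0$ there is $c_{\delta,\nu}>0$ such that*

$$\liminf\ \mathbb P\Big(T\ge c_{\delta,\nu}\,(\bar n/\log\bar n)^{2/(2\nu+3)}\Big)\ge1-\delta .$$

Levels far out in the tail are informative mainly about each other, so the whole tail drifts slowly relative to the bulk. With a Gaussian likelihood and fixed precisions, the same misspecification would leave the rate of convergence unchanged.

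### 2.3 Related literature

Complexity results for Gaussian crossed models include [1, 2, 3] for Gibbs samplers, [4] for backfitting, [5] for couplings and [6] for conjugate gradients. The rates in all of them are governed by the design. For non-Gaussian likelihoods, mixing bounds under data-generating assumptions are available for two-level hierarchical models [7] and for regressions with Gaussian covariates [8].

The bounds of [9] for log-concave targets hold for all responses. They are linear in a condition number, which has order $n$ here because of the intercept. We know of no earlier lower bound for (cGS) or (Loc) that is driven by the responses.

Two related phenomena are known. Centered parameterisations are slow when the data are weak [10, 11], and data augmentation is slow for imbalanced binary data [12]. Proposition 1 is a quantitative form of the first. Theorems 1 and 3 involve no latent variables and allow the intercept to be integrated out exactly. The idea that binary responses determine an effective connectivity goes back to the existence theory of maximum likelihood in the Rasch model [13].

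Several of our tools are borrowed. The view of a Gibbs sampler as a product of projections is from [14], and the splitting norm in Lemma 3 is standard for subspace correction methods [15]. Lemma 2 uses the $L^2$ method for log-concave measures, as in [16]. Kook and Vempala [17] use a similar duality for coordinate hit-and-run. The square-root likelihood argument for Theorem 3 follows [18].

## 3 Discussion

For binary data, the conditional independence graph does not determine whether collapsing and local centering are scalable. The likelihood matters as well. With Poisson responses on a complete table and a flat prior on the intercept, integrating out the intercept leaves the factors independent. In that case (cGS) gives independent draws for every non-zero response vector.

Our results concern exact conditional draws, as does the theory in [1]. Remark 1 in the appendix shows that Metropolis and Pólya-gamma implementations need at least the square root of our lower bounds to decorrelate. They therefore lose scalability on the same data.

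Several questions remain open. We have not closed the logarithmic gap in Theorem 2, and we do not claim that the exponent in Theorem 3 is sharp. We have not treated unknown precisions or a flat prior on the intercept. Finally, nothing here contradicts the conjecture of [1] for data generated with Gaussian effects, which is the setting of its simulations.

## A Proofs

### A.1 Notation and standard facts

Let $\Lambda$ be the diagonal prior precision, and write $|v|_A^2=v^{\sf T}Av$. The posterior is $\pi\propto e^{-U}$, where

$$U(a)=\tfrac12|a|_\Lambda^2+\sum_j\{\log(1+e^{\eta_j})-y_j\eta_j\},\qquad H(a)=\nabla^2U(a)=\Lambda+\sum_js'(\eta_j)z_jz_j^{\sf T}.$$

Define

$$w_j=\mathbb E_\pi s'(\eta_j),\qquad w(J)=\sum_{j\in J}w_j,\qquad Q=\mathbb E_\pi H,\qquad \sigma^2=\sum_{k=0}^K\tau_k^{-1}=|z_j|^2_{\Lambda^{-1}}.$$

We write $v^{(k)}$ for the component of $v$ in $B_k$ when $k\geq1$, and $v^{(0)}$ for its intercept coordinate. We often use $|s''|\le s'\le\min\{s,1-s,1/4\}$ and $s'(\eta)\le e^{-|\eta|}$. We also use the following facts.

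- **(F1)** *Brascamp–Lieb* [19]. If a density on an affine space has a potential with positive definite Hessian $H$, then ${\rm Var}f\le\mathbb E\sup_u(\nabla f\cdot u)^2/|u|_H^2$. The supremum is over directions in that space.
- **(F2)** *Concentration* [19]. Since $H\succeq\Lambda$, any $F$ that is $L$-Lipschitz for $|\cdot|_\Lambda$ satisfies $\mathbb E_\pi e^{F-\mathbb E_\pi F}\le e^{L^2/2}$.
- **(F3)** *Rounding* [20]. If each $z_j$ is a 0–1 vector with three ones and $\tilde y\in[0,1]^n$, then some $y\in\{0,1\}^n$ satisfies $\|\sum_j(y_j-\tilde y_j)z_j\|_\infty\le3$.
- **(F4)** *Variational principle.* For probability measures $\mu$ and $\rho$, we have $-\log\int e^{-F}d\mu\le{\rm KL}(\rho\,|\,\mu)+\mathbb E_\rho F$, with equality when $\rho\propto e^{-F}\mu$.

### A.2 General bounds

Consider a scheme with subspaces $V_1,\dots,V_m$. The step along $V_r$ acts as an orthogonal projection $P_r$ on the space $L^2_0(\pi)$ of mean-zero functions. A sweep acts as $P=P_1\cdots P_m$. Put

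$$\mathcal E(f)=\sum_r\|f-P_rf\|^2,\qquad\Gamma=\sup_{f\in L^2_0(\pi)}\frac{\|f\|^2}{\mathcal E(f)}\ \ge\ \frac1m .$$

Section A.3 shows that $\Gamma$ is finite for all our schemes.

**Lemma 1.** *We have $\Gamma\le T\le4m^2\Gamma$, and the relaxation time is at most $2m^2\Gamma$. For (cGS) with $K=2$, the relaxation time lies in $[\Gamma/2,\Gamma]$.*

*Proof.* For $g\in L_0^2(\pi)$, let $g_r=(I-P_r)P_{r+1}\cdots P_mg$. Then

$$g-Pg=\sum_rg_r,\qquad\|g\|^2-\|Pg\|^2=\sum_r\|g_r\|^2 .$$

Also $\|g-P_rg\|\le\|g-P_r\cdots P_mg\|\le\sum_l\|g_l\|$. Hence $\mathcal E(g)\le m^2(\|g\|^2-\|Pg\|^2)$, which gives $\|P\|^2\le1-1/(m^2\Gamma)$. The upper bounds follow, since $T\le2/(1-\|P\|)$.

For the lower bound, let $\|f\|=1$ and $g=(I-P)^{-1}f$. The integrated autocorrelation time of $f$ is $2\langle f,g\rangle-1=\|g\|^2-\|Pg\|^2$. Therefore

$$1=\sum_r\langle f-P_rf,g_r\rangle\le\mathcal E(f)^{1/2}\,T^{1/2}.$$

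For two non-zero projections, $\|P_1+P_2\|=1+\|P\|$ and the spectral radius of $P$ is $\|P\|^2$. Thus $\Gamma=1/(1-\|P\|)$, and the relaxation time is $\Gamma/(1+\|P\|)$. ∎

**Remark 1.** Replace the Gibbs steps by any moves along the same subspaces under which $a$ keeps the law $\pi$. Step $r$ leaves $P_rf$ unchanged, so it changes $f$ by at most $2\|f-P_rf\|$ in $L^2$. The lag-$t$ autocorrelation of $f$ is then at least $1-2mt^2\mathcal E(f)/\|f\|^2$. Decorrelation therefore takes at least order $\sqrt\Gamma$ sweeps. All our lower bounds are proved for $\Gamma$.

**Lemma 2.** *For $\omega\in[0,1/4]^n$, let $|v|_\omega^2=|v|^2_\Lambda+\sum_j\omega_j(z_j\cdot v)^2$. Suppose that linear maps $\Pi_r$ with values in $V_r$ sum to the identity and satisfy*

$$\sum_r|\Pi_rv|_\omega^2\le\kappa|v|^2_\omega\quad\text{for all }v\text{ and }\omega .$$

*Then $\Gamma\le\kappa$.*

*Proof.* Change coordinates so that $\Lambda=I$. For a smooth compactly supported vector field $\xi$, put $\delta\xi=\nabla U\cdot\xi-{\rm div}\,\xi$. Integration by parts shows that $P_r\delta\xi=0$ when $\xi$ takes values in $V_r$. It also gives

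$$\|\delta\xi\|^2=\mathbb E_\pi\big[{\rm tr}\big((D\xi)^2\big)+|\xi|_H^2\big].$$

Let $\psi\in C_c^\infty$ and $\xi_r=\Pi_r\nabla\psi$. The hypothesis with $\omega=0$, applied to the columns of $\nabla^2\psi$, gives

$$\sum_r{\rm tr}\big((D\xi_r)^2\big)\le\sum_r\|\Pi_r\nabla^2\psi\|^2_{\rm HS}\le\kappa\,{\rm tr}\big((\nabla^2\psi)^2\big).$$

The hypothesis with $\omega_j=s'(\eta_j)$ gives $\sum_r|\xi_r|_H^2\le\kappa|\nabla\psi|_H^2$. Hence $\sum_r\|\delta\xi_r\|^2\le\kappa\|\delta\nabla\psi\|^2$, and

$$\langle f,\delta\nabla\psi\rangle=\sum_r\langle f-P_rf,\delta\xi_r\rangle\le\sqrt{\kappa\,\mathcal E(f)}\ \|\delta\nabla\psi\| .$$

The functions $\delta\nabla\psi$ are dense in $L_0^2(\pi)$ [16], so $\|f\|^2\le\kappa\,\mathcal E(f)$. ∎

**Lemma 3.** *Let $[v]^2=\min\{\sum_r|v_r|_Q^2:\ v=\sum_rv_r,\ v_r\in V_r\}$. For every $v\ne0$,*

$$T\ \ge\ \Gamma\ \ge\ e^{-\sigma^2}\,[v]^2/|v|_Q^2 .$$

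*Proof.* Let $\|b\|_r=\sup_{u\in V_r}b\cdot u/|u|_Q$. The norm dual to $[\,\cdot\,]$ is $(\sum_r\|b\|_r^2)^{1/2}$. So we can choose $b$ with $\sum_r\|b\|_r^2=1$ and $b\cdot v=[v]$. Let $f=b\cdot(a-\mathbb E_\pi a)$.

Integration by parts gives $\mathbb E_\pi[f\,\partial_vU]=b\cdot v$ and $\mathbb E_\pi(\partial_vU)^2=|v|_Q^2$. Hence $\|f\|^2\ge[v]^2/|v|_Q^2$.

Now fix $r$. Take $u\in V_r$ such that $b\cdot u'=u^{\sf T}Qu'$ for all $u'\in V_r$, so that $|u|_Q=\|b\|_r$. By Cauchy–Schwarz, for $u'\in V_r$,

$$(b\cdot u')^2\le\Big(|u|_\Lambda^2+\sum_j\frac{w_j^2}{s'(\eta_j)}(z_j\cdot u)^2\Big)\,|u'|^2_{H(a)} .$$

The function $\log s'(\eta_j)$ is $\sigma$-Lipschitz for $|\cdot|_\Lambda$. Applying (F2) with both signs gives $w_j\,\mathbb E_\pi[1/s'(\eta_j)]\le e^{\sigma^2}$. Then (F1) on each affine space $a+V_r$ gives $\|f-P_rf\|^2\le e^{\sigma^2}\|b\|_r^2$. Thus $\mathcal E(f)\le e^{\sigma^2}$. ∎

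Merging the pieces of a decomposition in pairs shows that

$$[v]^2_{\rm cgs}\le2\min\{[v]_{\rm gs}^2,[v]^2_{\rm loc}\}. \tag{2}$$

In any decomposition for (cGS), the first piece has the form $v^{(1)}-te_0$. Hence

$$[v]_{\rm cgs}^2\ge\min_t\sum_jw_j\big(v^{(1)}_{i_1[j]}-t\big)^2. \tag{3}$$

For a vector $a^*$ with predictors $\eta_j^*=z_j\cdot a^*$, define

$${\rm Err}(a^*)=\sum_j\Big(\sqrt{w_j}-\sqrt{s'(\eta_j^*)}\Big)^2\le\mathbb E_\pi\sum_j\Big(\sqrt{s'(\eta_j)}-\sqrt{s'(\eta^*_j)}\Big)^2. \tag{4}$$

The inequality is the triangle inequality in $L^2(\pi)$. For any $\theta\in[0,1]^n$,

$$\tfrac12\sum_j\theta_js'(\eta_j^*)-{\rm Err}(a^*)\le\sum_j\theta_jw_j\le2\sum_j\theta_js'(\eta_j^*)+2\,{\rm Err}(a^*). \tag{5}$$

**Lemma 4.** *For every $a^*$, ${\rm Err}(a^*)\le\frac14(1+p)+\frac1{16}|\nabla U(a^*)|^2_{\Lambda^{-1}}$.*

*Proof.* Let $D_j=(s(\eta_j)-s(\eta_j^*))(\eta_j-\eta_j^*)$. Since $|(\sqrt{s'})'|\le\frac12\sqrt{s'}$, Cauchy–Schwarz bounds the $j$th summand on the right of (4) by $D_j/4$. Integration by parts gives $\mathbb E_\pi[\nabla U(a)\cdot(a-a^*)]=1+p$. Therefore

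$$\mathbb E_\pi|a-a^*|_\Lambda^2+\sum_j\mathbb E_\pi D_j=1+p-\nabla U(a^*)\cdot\mathbb E_\pi(a-a^*).$$

The last term is at most $\mathbb E_\pi|a-a^*|^2_\Lambda+\frac14|\nabla U(a^*)|^2_{\Lambda^{-1}}$ in absolute value. ∎

### A.3 The upper bounds in Theorems 1 and 2

Since $z_j\cdot u_k=0$, for all $\omega$ and all $k,l\ge1$ we have

$$|v^{(l)}|_\omega^2\le C\Delta_l|v|_\Lambda^2,\qquad|v^{(0)}u_k|_\omega^2\le Cp_k|v|^2_\Lambda .$$

Fix $k$ and split $v$ as follows.

- For (GS), take the pieces $v^{(l)}$ for all $l\ge1$. The remainder lies in $B_0$.
- For (cGS), take the pieces $v^{(l)}$ for $l\ge1$, $l\ne k$. The remainder lies in $B_0+B_k$.
- For (Loc), take the same pieces as for (cGS), together with $-v^{(0)}u_k$. The remainder lies in $B_k$.

In each case, the norm of the remainder is at most $|v|_\omega$ plus the norms of the other pieces. Lemmas 1 and 2 with the best $k$ give $T_\star\le CS_\star$.

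On $\mathcal D(n,d_1,d_2)$ we have $S_{\rm cgs}=\min\{d_1,d_2\}\le\bar n$, which is the upper bound in Theorem 1. Enlarging the subspaces decreases $\Gamma$, so $\Gamma$ is finite for (cGS$_N$) as well. ∎

### A.4 The lower bound in Theorem 1

Assume $d:=d_1\le d_2$, so that $p_1=n/d\ge p_2\ge d$. Since $\Gamma\ge1/m$, we may assume that $d$ exceeds a large constant. View the design as a simple bipartite graph. Its vertices are the levels of factor 1 (rows) and of factor 2 (columns), and its edges are the observations.

**Step 1: random heights.** Put

$$R=2\lceil\log d\rceil,\qquad\bar\tau=\max\{\tau_1,\tau_2\},\qquad q=\sqrt{4\bar\tau R/d},\qquad\epsilon=R^{-3}.$$

Give the vertices independent heights $h(x)\in\{-R,\dots,R\}$. Height $l$ has probability $q_l$, where $q_l=q$ for $|l|<R$ and

$$q_{\pm R}=\tfrac12\{1-(2R-1)q\}\in[\tfrac13,\tfrac12].$$

Call a vertex *extreme* if its height is $\pm R$. Define $a^*$ to be $0$ at the intercept, $h(x)$ at a row $x$ and $-h(x)$ at a column $x$. Then $\eta_j^*$ is the height of the row of $j$ minus the height of its column.

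**Step 2: ladders.** A vertex $x$ is *typical* if, for each $l$, at most $(1+\epsilon)q_l\deg(x)$ of its neighbours have height $l$. A *ladder* is a path $x_{-R},\dots,x_R$ of typical vertices with $h(x_l)=l$. It has $2R$ edges, so its two ends belong to the same factor. For an extreme vertex $x$, let $M_x$ be the number of ladders with an end at $x$, and put

$$M=(d_1d_2)^Rq^{2R-1}q_R .$$

Building a ladder one step at a time from $x$ shows that $M_x\le(1+\epsilon)^{2R}M$.

Next, build a ladder outwards from a given edge with heights $l$ and $l+1$. One step is taken from each of the $2R-1$ non-extreme vertices, and the product of their degrees is at most $(d_1d_2)^R/d$. The new vertices have all heights other than $l$ and $l+1$. So the number of ladders through any edge is at most

$$(1+\epsilon)^{2R}\,\frac{(d_1d_2)^R}{d}\,q^{2R-3}q_R^2\ \le\ \frac{M}{dq^2}. \tag{6}$$

For a lower bound on $M_x$, condition on $h(x)=R$; the case $h(x)=-R$ is the same. At least $(d_1d_2)^R(1-2R/d)^{2R}$ self-avoiding paths of length $2R$ start at $x$. Each has the heights of a ladder with probability $q^{2R-1}q_R$.

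Given these heights, a vertex of the path has at most one neighbour of each height on the path. Its other neighbours have independent heights. By Chernoff's bound, it is atypical with probability at most $(2R+1)e^{-\epsilon^2qd/12}$, which is $o(R^{-3})$.

It follows that, for some $\zeta=O(R^{-2})$, the variable $M_x/M$ lies in $[0,1+\zeta]$ and has conditional mean at least $1-\zeta$. Hence

$$\mathbb E\big[(1-M_x/M)^2\,\big|\,x\text{ extreme}\big]\le1-(1-\zeta)^2=O(R^{-2}). \tag{7}$$

**Step 3: the responses.** Give weight $\tau_kR/M$ to each ladder whose ends are in factor $k$. Let $\varphi_j$ be the total weight of the ladders through edge $j$. By (6), $\varphi_j\le\bar\tau R/(dq^2)=1/4$. Also $\varphi_j=0$ unless $\eta_j^*=\pm1$. Since $s(-1)>1/4$,

$$\tilde y_j=s(\eta_j^*)+\eta_j^*\varphi_j\in[0,1].$$

With these fractional responses, the gradient of $U$ at $a^*$ is $\tilde g=\Lambda a^*-\sum_j\eta_j^*\varphi_jz_j$. Its coordinates are as follows.

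- At the intercept it is zero, because $\eta_j^*$ alternates in sign along the $2R$ edges of each ladder.
- At a non-extreme vertex $x$ of factor $k$, the two edges of each ladder through $x$ cancel. The coordinate is $\pm\tau_kh(x)$.
- At an extreme vertex $x$ of factor $k$, it is $\pm\tau_kR(1-M_x/M)$.

A vertex is non-extreme with probability at most $2Rq$, and $R^3q\to0$ as $d\to\infty$. Together with (7), this gives $\mathbb E|\tilde g|^2_{\Lambda^{-1}}\le Cp_1$.

Round $\tilde y$ to binary responses $y$ by (F3). This changes each coordinate of the gradient by at most 3. Lemma 4 then gives

$$\mathbb E\,{\rm Err}(a^*)\le Cp_1. \tag{8}$$

**Step 4: a weakly determined direction.** Let $\chi(l)=\max\{-1,\min\{1,2l/R\}\}$. Define $v$ to be $0$ at the intercept, $\chi(h(x))$ at rows and $-\chi(h(x))$ at columns. Then $|z_j\cdot v|\le2$.

If edge $j$ has an extreme end and $z_j\cdot v\ne0$, then $|\eta_j^*|>R/2\ge\log d$. Therefore

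$$\mathbb E\big[s'(\eta_j^*)(z_j\cdot v)^2\big]\le\frac4d+\frac{4q^2}{R^2}\sum_{|l|,|l'|<R}e^{-|l-l'|}(l-l')^2\le\frac4d+\frac{Cq^2}R\le\frac Cd .$$

By (5) and (8),

$$\mathbb E|v|_Q^2\le Cp_1. \tag{9}$$

**Step 5: every decomposition is expensive.** Consider (cGS$_N$), where $N=B_0$ gives (cGS). Any decomposition has the form

$$v=(b_1+\nu_1)+(b_2+\nu_2),\qquad b_k\in B_k,\quad\nu_k\in N .$$

Then $b_1=v^{(1)}-\nu_1^{(1)}-\nu_2^{(1)}$, so

$$z_j\cdot(b_1+\nu_1)=v^{(1)}_{i_1[j]}-g_j,$$

where $g\in\mathbb R^n$ is a linear function of $(\nu_1,\nu_2)$. Thus $g$ lies in a non-random space of dimension at most $2\dim N$. By Sauer's lemma for linear classes [21], the set $E=\{j:g_j>0\}$ takes at most $(n+1)^{2\dim N}$ values. When $N=B_0$, the vector $g$ is constant and $E$ takes only two values.

Let $Y_E$ count the edges outside $E$ with both ends at height $R$, together with the edges in $E$ with both ends at height $-R$. Each counted edge has $\eta_j^*=0$ and $|z_j\cdot(b_1+\nu_1)|\ge1$.

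For fixed $E$, we have $\mathbb EY_E=q_R^2n\ge n/9$. Changing $h(x)$ changes $Y_E$ by at most $\deg(x)$, and $\sum_x\deg(x)^2\le2nd_2$. The bounded differences inequality [21] gives

$$\mathbb P(Y_E<n/10)\le e^{-p_2/8100}.$$

Take a union bound over $E$, using either $N=B_0$ or $\dim N\le cp_2/\log n$. With probability at least $3/4$, all the $Y_E$ are at least $n/10$.

By (8), (9) and Markov's inequality, some choice of heights has this property and also satisfies ${\rm Err}(a^*)\le Cp_1$ and $|v|_Q^2\le Cp_1$. An edge with $\eta_j^*=0$ and $w_j<1/16$ contributes at least $1/16$ to ${\rm Err}(a^*)$. So there are at most $Cp_1$ such edges, and

$$[v]^2\ge\tfrac1{16}\big(n/10-Cp_1\big)\ge n/200 .$$

Lemma 3 gives $T\ge cn/p_1=cd$. By (2), the responses constructed for $N=B_0$ also work for (GS) and (Loc). ∎

### A.5 The lower bound in Theorem 2

Since $S_\star\le2n$, we may assume that $n$ exceeds a large constant.

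**Lemma 5.** *Let $v$ have between one and three non-zero entries, each equal to $\pm1$. Let $J$ and $J'$ be subsets of $\{j:z_j\cdot v=0\}$. There are responses for which*

$$|v|_Q^2\le C\log n,\qquad w(J)\ge c|J|-C\log^2n,\qquad w(J')\ge c|J'|-C\log^2n .$$

*Proof.* Let $R=2\log n$. Draw $a^*\sim\mathcal N(Rv,\Lambda^{-1})$, and generate $y$ from the model with parameter $a^*$. Let $\mathbb E_t$ denote expectation under $\pi_t\propto e^{t\,v^{\sf T}\Lambda a}\pi$. Then $\pi_R$ is the law of $a^*$ given $y$.

The following three properties hold together with positive probability.

1. $y_j=\mathbb 1\{z_j\cdot v>0\}$ whenever $z_j\cdot v\ne0$. Since $z_j\cdot v$ is an integer, this fails with probability at most $ne^{-R+\sigma^2/2}$.
2. $\mathbb E_R[v^{\sf T}\Lambda a]\le R|v|_\Lambda^2+10|v|_\Lambda$. By the inequalities of Jensen and Chebyshev, this fails with probability at most $1/100$.
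3. $\sum_{j\in J}1/\mathbb E_Rs'(\eta_j)\le C|J|$, and likewise for $J'$. Each summand has mean at most $\mathbb E[1/s'(\eta_j^*)]=2+2e^{\sigma^2/2}$, so Markov's inequality applies.

Fix such a $y$. The map $t\mapsto\mathbb E_t[v^{\sf T}\Lambda a]$ is increasing, and $\mathbb E_0\partial_vU=0$. Properties 1 and 2 therefore give

$$\sum_jw_j|z_j\cdot v|\le\sum_j\mathbb E_0[y_j-s(\eta_j)]\,(z_j\cdot v)=\mathbb E_0[v^{\sf T}\Lambda a]\le C\log n .$$

Since $|z_j\cdot v|\le3$, this bounds $|v|_Q^2$.

Now let $F=\sum_{j\in J}s'(\eta_j)$. Property 3 and Cauchy–Schwarz give $\mathbb E_RF\ge c|J|$. Because $(\nabla F\cdot u)^2\le F|u|_H^2$, (F1) gives ${\rm Var}_tF\le\mathbb E_tF$. It also gives ${\rm Var}_t(v^{\sf T}\Lambda a)\le|v|^2_\Lambda$. Hence

$$\Big|\frac d{dt}\mathbb E_tF\Big|=|{\rm Cov}_t(F,v^{\sf T}\Lambda a)|\le|v|_\Lambda\sqrt{\mathbb E_tF}.$$

Integrating, $\sqrt{\mathbb E_RF}\le\sqrt{w(J)}+R|v|_\Lambda/2$. This proves the bound for $J$, and the same argument applies to $J'$. ∎

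Order the factors so that $\Delta_1\ge\Delta_2\ge\cdots$. For $k=1,2$, choose a level of factor $k$ with $\Delta_k$ observations. Let $e_k$ be its coordinate vector and $I_k$ its set of observations. By Lemmas 3 and 5, it suffices in each case to show that $[v]^2\ge cS_\star-C\log^2n$.

*(GS).* Take $v=e_1-e_0$ and $J=J'=I_1$. Then $[v]_{\rm gs}^2\ge|e_1|^2_Q\ge w(I_1)$, as required.

*(cGS).* Classify the observations in a $2\times2$ table according to membership of $I_1$ and of $I_2$. Every row sum and column sum is at least $\Delta_2/4$. Any diagonal cell shares a row or a column with any off-diagonal cell. So either both diagonal cells or both off-diagonal cells contain at least $\Delta_2/8$ observations.

In the first case take $v=e_1-e_2$, and in the second take $v=e_1+e_2-e_0$. Let $J\subset I_1$ and $J'\subset I_1^c$ be the two cells. Then $z_j\cdot v=0$ on both, and by (3),

$$[v]^2_{\rm cgs}\ge\min_t\{w(J)(1-t)^2+w(J')t^2\}\ge c\Delta_2-C\log^2n .$$

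*(Loc).* Considering the cases $p_1\le\Delta_1$ and $p_1>\Delta_1$ separately shows that

$$S_{\rm loc}\le\Delta_2+\min_kp_k+\min\{p_1,\Delta_1\}.$$

It suffices to attain each term separately. The first is attained by the previous case and (2).

For the other two, take $v=e_1-e_0$ and $J=J'=I_1$. Any decomposition has pieces $t_ku_k$ and $v^{(k)}-t_k\mathbf 1_k$, with $\sum_kt_k=1$. Hence

$$[v]^2_{\rm loc}\ge\min_{\sum_kt_k=1}\Big\{\sum_kp_k\tau_kt_k^2+w(I_1)(1-t_1)^2\Big\}\ge c\max\Big\{\min_kp_k,\ \min\{p_1,w(I_1)\}\Big\}.$$

This completes the proof. ∎

### A.6 Proof of Proposition 1

Let $\mu$ be the prior, and let $F\ge0$ be the negative log-likelihood. Note that $F\le\sum_j(e^{\eta_j}-y_j\eta_j)$. Apply (F4) with $\rho$ equal to $\mu$ shifted by $-(\log n)e_0$. This gives

$${\rm KL}(\pi\,|\,\mu)\le-\log\int e^{-F}d\mu\le\tfrac12\tau_0\log^2n+e^{\sigma^2/2}+n_+\log n .$$

Applying (F4) to linear functions of $a^{(0)}$ gives $\frac12\tau_0(\mathbb E_\pi a^{(0)})^2\le{\rm KL}(\pi\,|\,\mu)$. Since $\mathbb E_\pi\partial_{e_0}U=0$,

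$$\sum_jw_j\le\sum_j\mathbb E_\pi s(\eta_j)=n_+-\tau_0\mathbb E_\pi a^{(0)}\le C(n_++\log n).$$

Thus $|e_0|_Q^2\le C(n_++\log n)$. As in Section A.5, $[e_0]^2_{\rm loc}\ge c\min_kp_k$. Lemma 3 concludes the proof. ∎

### A.7 Proof of Theorem 3

Constants may now depend on $G$. Assume $d:=d_1\le d_2$, and put $\beta=(\log d)/d$. Let $a^*$ be the true parameter. Define the height $h(x)$ to be the true effect of $x$ if $x$ is a row, and its negative if $x$ is a column. The heights are independent with law $G$.

**Step 1: $\mathbb E\,{\rm Err}(a^*)\le Cn\beta$.** Let $L(a)$ be the likelihood ratio of $a$ to $a^*$, and put

$$\mathcal H(a)=\sum_j\Big\{1-\sqrt{s(\eta_j)s(\eta_j^*)}-\sqrt{s(-\eta_j)s(-\eta_j^*)}\Big\}.$$

The $j$th summand is half the squared distance between the unit vectors $(\sqrt s,\sqrt{1-s})$ at $\eta_j$ and at $\eta_j^*$. Since $\sqrt{s'}=\sqrt s\sqrt{1-s}$, (4) gives ${\rm Err}(a^*)\le4\,\mathbb E_\pi\mathcal H$. Also, for fixed $a$, we have $\mathbb E[\sqrt{L(a)}\mid a^*]\le e^{-\mathcal H(a)}$.

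Let $\mu=\mathcal N(0,2\Lambda^{-1})$ and $\tilde\pi\propto e^{-U/2}\propto\sqrt L\,\mu$. We claim that $\pi\le2^{1+p}\tilde\pi$. To see this, translate $U$ so that it has minimum value zero at the origin. Then $e^{-U}\le e^{-U/2}$. Convexity gives $U(a/2)\le U(a)/2$, so $\int e^{-U/2}\le2^{1+p}\int e^{-U}$, which proves the claim.

By Jensen's inequality,

$$\mathbb E_\pi\mathcal H\le(1+p)\log2+\log\int e^{\mathcal H}\sqrt L\,d\mu-\log\int\sqrt L\,d\mu .$$

The middle term has non-positive expectation. For the last term, use (F4) with $\rho=\mathcal N(a^*,\Lambda^{-1}/d)$, together with $\mathbb E[-\log L(a)\mid a^*]\le\frac18\sum_j(\eta_j-\eta_j^*)^2$. Its expectation is at most

$$\tfrac14\mathbb E|a^*|_\Lambda^2+\tfrac12(1+p)\log(2d)+\frac{n\sigma^2}{16d}.$$

Since $p\le2n/d$, this completes the step.

**Step 2: reduction to one dimension.** Let $\chi:\mathbb R\to[0,1]$ vanish on $(-\infty,0]$. For independent $h,h'\sim G$, put

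$$A_\chi=\mathbb E\big[s'(h-h')\chi(h)^2\big],\qquad D_\chi=\mathbb E\big[s'(h-h')(\chi(h)-\chi(h'))^2\big].$$

We claim that if $A_\chi/\beta\to\infty$, then for each $\delta>0$ there is $c_\delta>0$, not depending on $\chi$, such that

$$\liminf\ \mathbb P\Big(T\ge\frac{c_\delta A_\chi}{D_\chi+\beta}\Big)\ge1-\delta. \tag{10}$$

Define $v$ from $\chi$ as in Step 4 of Section A.4. By (5) and Step 1, $\mathbb E|v|^2_Q\le Cn(D_\chi+\beta)$.

Write $\chi_j=v^{(1)}_{i_1[j]}$. The sum $\sum_js'(\eta_j^*)\chi_j^2$ has mean $nA_\chi$. Its terms lie in $[0,1]$, and each is independent of all but at most $d_1+d_2\le2n/d$ of the terms. Its variance divided by its squared mean is thus at most $2/(dA_\chi)$, which tends to zero. By (5) and Step 1, $\sum_jw_j\chi_j^2\ge nA_\chi/8$ with probability tending to one.

Let $J$ be the set of edges whose row has non-positive height. The same argument gives $w(J)\ge cn$ with probability tending to one. On these two events, since $\chi_j=0$ on $J$, every $t$ satisfies

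$$\sum_jw_j\chi_j^2\le2\sum_jw_j(\chi_j-t)^2+\tfrac12nt^2\le C\sum_jw_j(\chi_j-t)^2 .$$

By (3), $[v]^2_{\rm cgs}\ge cnA_\chi$. Now (10) follows from (2), Lemma 3 and Markov's inequality for $|v|_Q^2$.

**Step 3: part 1.** Fix $\epsilon\in(0,1/2]$. For $X>0$, put

$$\psi(x)=e^{\epsilon\min\{x,X\}},\qquad G_l=G([l,l+1)),\qquad\Sigma=\sum_{l\in\mathbb Z}G_l^2\psi(l)^2 .$$

If $\Sigma$ stayed bounded as $X\to\infty$, then $G_l=O(e^{-\epsilon l})$, and the symmetric law $G$ would have an exponential moment. So we can fix $X$ with $s'(1)\Sigma\ge4$.

Take $\chi=e^{-\epsilon X}(\psi-1)_+$. Since $(\psi-1)_+^2\ge\psi^2/2-1$,

$$e^{2\epsilon X}A_\chi\ge\tfrac12s'(1)\Sigma-1\ge\tfrac14s'(1)\Sigma .$$

Moreover, $(\psi(x)-\psi(x'))^2\le\epsilon^2(x-x')^2e^{\epsilon|x-x'|}\psi(x)\psi(x')$. Therefore

$$e^{2\epsilon X}D_\chi\le C\epsilon^2\sum_{l,l'}e^{-|l-l'|/4}\,G_l\psi(l)\,G_{l'}\psi(l')\le C\epsilon^2\Sigma .$$

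Here $\chi$ is fixed and $\beta\to0$. So (10) gives $T\ge c\,c_\delta/\epsilon^2$ with limiting probability at least $1-\delta$. Since $\epsilon$ and $\delta$ are arbitrary, $T\to\infty$ in probability.

**Step 4: part 2.** Take $X=\beta^{-1/(2\nu+3)}$ and $\chi(x)=\min\{1,(x/X-1)_+\}$. The density of $G$ has order $x^{-\nu-1}$ for large $x$. Restricting to $h\in[2X,3X]$ and $|h-h'|\le1$ gives $A_\chi\ge cX^{-2\nu-1}$.

The integrand of $D_\chi$ vanishes unless $\max\{h,h'\}>X$. If in addition $\min\{h,h'\}<X/2$, it is at most $e^{-X/2}$. Otherwise both heights are at least $X/2$, and it is at most $X^{-2}(h-h')^2e^{-|h-h'|}$. Hence $D_\chi\le CX^{-2\nu-3}=C\beta$.

Thus $A_\chi/\beta\to\infty$ and $A_\chi/(D_\chi+\beta)\ge cX^2$. Part 2 now follows from (10), since $d\le\bar n\le2d$. ∎
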